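# Forecasting with State-Space Models without Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate for forecasting a hidden Markov time series at a prescribed time with a misspecified family of state-space models. The process has $d$ hidden states and arbitrary transitions, emissions and initial distribution, so it need not be stationary or mixing. The models are arbitrary recurrent predictors, possibly unstable. If their parameters and state take $N$ values, a forecaster that does not know $d$ has excess risk $\widetilde O(\sqrt{d\log N/T})$ at time $T+1$, and this rate is optimal. The bound has no discrepancy term. It extends to infinite families, to structural risk minimization, and to data from nonlinear state-space models with Gaussian state noise.

## 1 Introduction

A forecaster observes one trajectory up to time $T$ and is judged at time $T+1$. Online learning controls the average loss over the trajectory, but for non-stationary data that average may say nothing about the next step.

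One way to close this gap is to assume stationarity and mixing [Yu, 1994], or to control the regeneration times of a Markov chain [Bertail and Portier, 2019]. Another is to assume a correctly specified model. Han, Jiang and Wu [2024] obtain optimal log-loss rates for hidden Markov models without mixing, assuming stationarity and a known emission family of bounded complexity. Sharan et al. [2018] also avoid mixing, for errors averaged over time. A third approach pays for non-stationarity with a drift term [Kuznetsov and Mohri, 2015, Mazzetto and Upfal, 2023, Brock and Nagler, 2026].

Kuznetsov and Mohri [2017] introduced *Discriminative State-Space Models* (DSSMs) to obtain guarantees for state-space forecasting under misspecification. Their Theorem 3 contains a discrepancy, which need not decrease with $T$. Their Theorem 4 removes it by assuming that a model close to the best one on average is also close at time $T+1$. Both can be vacuous on very simple data. Let $Y_t$ alternate between 0 and 1, let $T$ be even, and take the two constant predictors with the zero-one loss. Their average losses agree, their next losses differ by 1, and the discrepancy is $1/2$.

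We show that neither the discrepancy nor that assumption is needed when the data have *some* hidden Markov representation of moderate size. The representation is unknown and need have no relation to the models being learned. We know of no earlier vanishing excess-risk bound in this setting.

Section 2 defines the problem and Section 3 states matching upper and lower bounds. Section 4 treats model selection and gives examples. Section 5 describes the forecaster and the new regret bound on which it rests. Proofs are in Appendix A and complexity estimates are in Appendix B.

## 2 Preliminaries

Fix $T\ge2$ and put $n=T+1$, $\lambda=\log n$ and $J=\lceil\log_2n\rceil$. The letter $C$ denotes absolute constants, and all maps are measurable. Observations are pairs $Z_t=(X_t,Y_t)$, and $\mathbf Z_u^t=(Z_u,\dots,Z_t)$. A forecaster sees $(\mathbf Z_1^T,X_{T+1})$ and outputs a possibly random $\widehat Y_{T+1}$. The loss $L$ is any function with values in $[0,1]$.

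**Data.** A process is *hidden Markov* if there are variables $H_t$ in a countable set such that the conditional law of $(Z_t,H_{t+1})$ given $(\mathbf H_1^t,\mathbf Z_1^{t-1})$ depends only on $H_t$, through a kernel that does not depend on $t$. Its *effective number of states* is

$$d_T=\Big(\sum_i\sqrt{\pi_i}\Big)^2,\qquad \pi_i=\frac1n\sum_{t=1}^n\mathbb P(H_t=i).$$

If there are $d$ hidden states, then $1\le d_T\le d$.

**Models.** A DSSM $f=(h,g)$ with state space $\mathcal S$ predicts by

$$\widehat y_t=h(x_t,s_t),\qquad s_{t+1}=g(z_t,s_t).$$

This includes the models of Kuznetsov and Mohri, after composing their two maps. We keep lagged observations in the model's state rather than in $X_t$.

Let $L_{f,s}(\mathbf z_u^t)$ be the loss at time $t$ of $f$ started from $s_u=s$. The only property of DSSMs that we use is

$$L_{f,s}(\mathbf z_u^t)=L_{f,s_v}(\mathbf z_v^t)\qquad(u\le v\le t),\tag{1}$$

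where $s_v$ is determined by $f$, $s$ and $\mathbf z_u^{v-1}$. The best risk in a family $\mathcal F$ is

$$\mathcal L^*(\mathcal F)=\inf_{f\in\mathcal F,\ s\in\mathcal S}\mathbb E\,L_{f,s}(\mathbf Z_1^{T+1}).$$

**Complexity.** An *expert* maps each history $(\mathbf z_0^{t-1},x_t)$ to a prediction. We number experts $1,2,\dots$ and write $\ell_t(e)$ for the loss of expert $e$ in round $t$. A set of experts *$\alpha$-tracks* $\mathcal F$ if, for every word $\mathbf z_0^T$, every $(f,s)$ and every lag $0\le\tau\le T$, it contains an $e$ with

$$\ell_t(e)\le L_{f,s}(\mathbf z_{t-\tau}^t)+\alpha\qquad\text{for all }\tau\le t\le T.\tag{2}$$

This is a sequential cover in which the initial state counts as a parameter. A finite family is $0$-tracked by $n|\mathcal F||\mathcal S|$ experts, one for each $(f,s,\tau)$. Appendix B treats infinite families.

## 3 Theory

**Theorem 1.** *For every $T$ and every list of experts, there is a forecaster with the following property. For every hidden Markov process, every $N\ge2$, and every family $\mathcal F$ that is $\alpha$-tracked by the first $N$ experts,*

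$$\mathbb E\,L(\widehat Y_{T+1},Y_{T+1})\le\mathcal L^*(\mathcal F)+\alpha+C(\log T)^{13/2}\sqrt{\frac{d_T\log N}{T}}.$$

The chain may be periodic, reducible or arbitrarily slow, and the emissions may be impossible to estimate. The comparator is the best model *for time $T+1$*, which may be poor at all earlier times. Its state may retain information forever or contain a clock.

The number of model states enters only through its logarithm. Thus recurrent networks whose weights and state together occupy $b$ bits can be matched to within $\widetilde O(\sqrt{db/T})$, with no stability condition.

The dependence on all three parameters is optimal, by a periodic version of the classical agnostic lower bound.

**Theorem 2.** *For all $d\ge1$ and $N\ge2$ there is a family $\mathcal F$, $0$-tracked by $N$ experts, such that under the zero-one loss every forecaster has excess risk at least*

$$\frac1{16}\min\Big\{1,\sqrt{d\lfloor\log_2N\rfloor/T}\Big\}$$

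*on some process with $d$ hidden states.*

Our formulation differs from that of Kuznetsov and Mohri in two ways. Their best model minimizes the risk conditional on $\mathbf Z_1^T$, and their covering numbers do not range over initial states. Neither convention is compatible with a discrepancy-free theorem.

**Proposition 3.** *Under the zero-one loss, the following hold for every $T$.*

*(a) Every forecaster has risk at least $1/4$ on some process with two hidden states for which, almost surely, a constant predictor has zero conditional risk given $\mathbf Z_1^T$.*

*(b) There are two DSSMs with fixed initial states such that every forecaster, on some i.i.d. process, has risk at least $1/4$ above that of the better one.*

## 4 Structural Risk Minimization

The forecaster of Theorem 1 does not depend on $N$. Concatenating lists of experts therefore gives model selection.

**Corollary 4.** *Suppose $\mathcal F_k$ is $\alpha_k$-tracked by $N_k\ge2$ experts, for $k\ge1$. There is one forecaster whose risk on every hidden Markov process is at most*

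$$\inf_k\Big\{\mathcal L^*(\mathcal F_k)+\alpha_k+C(\log T)^{13/2}\sqrt{d_T\log(N_1+\dots+N_k)/T}\Big\}.$$

The following examples illustrate the condition on the data. Emissions are arbitrary in each.

**Seasons and regimes.** A season of period $p$ combined with $q$ Markov regimes has $d_T\le pq$. Regime changes may be rare or irreversible.

**Stochastic trends.** Let $H_t$ be a simple random walk on $\mathbb Z$ started at 0. For any positive function $\chi$, the Cauchy–Schwarz inequality gives

$$d_T\le\Big(\sum_i\pi_i\chi(i)\Big)\Big(\sum_i1/\chi(i)\Big).\tag{3}$$

Taking $\chi(i)=1+i^2/n$ gives $d_T=O(\sqrt T)$. The last term in Theorem 1 is then $\widetilde O(T^{-1/4}\sqrt{\log N})$, although the chain has no stationary distribution.

**Nonlinear state-space models.** Let $S_t=\mu(S_{t-1})+\sigma\zeta_t$ in $\mathbb R^k$, where the $\zeta_t$ are independent standard Gaussian vectors, independent of $S_0$. Let $Z_t$ be drawn from any fixed kernel given $S_t$.

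**Corollary 5.** *If $\mu$ is any measurable map into $[-\rho,\rho]^k$, then Theorem 1 and Corollary 4 hold for this process with $d_T$ replaced by*

$$\big(C(1+\rho/\sigma)\sqrt{\log(kn)}\big)^k.$$

For fixed $k$, the rate is $\widetilde O(T^{-1/2})$ with a factor polynomial in $\rho/\sigma$. By comparison, the mixing time is exponential in $(\rho/\sigma)^2$ already for $\mu(s)=\rho\,\mathrm{sgn}(s)$.

## 5 Algorithmic Solutions

The forecaster runs an online strategy on a random suffix of the sample. Han, Jiang and Wu [2024] use this conversion for stationary data.

> **Forecast**$(\mathbf Z_1^T,X_{T+1})$
> 1. Draw $t$ uniformly from $\{0,\dots,T\}$.
> 2. Run the strategy of Theorem 6 with $Z_{n-t},\dots,Z_T$ as rounds $0,\dots,t-1$.
> 3. Return the prediction at $X_{T+1}$ of the expert chosen for round $t$.

An ordinary regret bound does not suffice here, for two reasons.

First, conditioning on the hidden state $i$ at the start of the suffix gives round $t$ the unknown weight $c_t=\mathbb P(H_{n-t}=i)$. We therefore need regret under time-selection weights, in the sense of Blum and Mansour [2007].

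Second, the comparator enters the suffix in an unknown state that depends on $t$. We replace it by a benchmark that picks a uniformly random visit $u\le t$ of the chain to $i$ and starts there the best model for lag $t-u$. This benchmark uses a different expert for each lag. Describing it takes order $T\log N$ bits, so the usual bound for exponential weights is vacuous. However, it is a convolution of visit times with lags, and such convolutions turn out to have small sequential complexity.

From now on vectors are indexed by $0,\dots,n-1$, and $(a*b)_t=\sum_{u+\tau=t}a_ub_\tau$. Let $\mathcal C_\Gamma$ consist of the $c\in[0,1]^n$ with $\|c\|_1\le\Gamma$ that can be written as

$$c_{n-1-t}=\sum_{j=0}^J2^{-j}(a^j*b^j)_t,\tag{4}$$

where $a^j,b^j\in[0,1]^n$, $\|a^j\|_1\le\min(\Gamma,2^j)$ and $\|b^j\|_1\le2^j$. Put $\phi_\eta(x)=\min\{(x-\eta)_+,\eta\}$.

An online strategy chooses an expert $e_t\le2^n$ after seeing the loss vectors $\ell_0,\dots,\ell_{t-1}$. Write $r_t(e)=\mathbb E[\ell_t(e_t)]-\ell_t(e)$, with the expectation taken over the strategy's randomness only.

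**Theorem 6.** *There is a randomized online strategy such that, for every sequence of losses in $[0,1]$,*

$$\sum_{t<t_0}\frac{\phi_\eta(c_t)}R\sum_{\substack{u\in A,\ \tau\in B\\u+\tau=t}}r_t(F_\tau)\le C\lambda^{7/2}\,w\sqrt v,\tag{5}$$

*where*

$$v=\lambda^2+\log N,\qquad w=\sqrt\Gamma+\eta\sqrt{|B|}+\frac{\eta|B|}{\sqrt R}.$$

*This holds simultaneously for all $N\in\{2,4,\dots,2^n\}$, $\Gamma,R,t_0\in\{1,\dots,n\}$, $\eta\in\{2^{-1},\dots,2^{-J}\}$, $c\in\mathcal C_\Gamma$, $F\in\{1,\dots,N\}^n$, and $A,B\subseteq\{0,\dots,n-1\}$ with $|A|\le R$.*

The proof uses minimax duality and sequential symmetrization [Rakhlin, Sridharan and Tewari, 2010], followed by chaining with entropy bounds [Asadi, Abbe and Verdú, 2018]. It approximates convolution operators by Maurey's sampling method, as Krahmer, Mendelson and Rauhut [2014] do in a non-sequential setting. Alon and Pham [2025] use related sampling arguments for sumsets.

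The additional difficulty here is that the operator is revealed one row at a time. Its approximation must be computable online, be accurate in operator norm, and have short columns. We obtain all three properties by taking conditional expectations of the rows and applying the noncommutative Stein inequality.

## 6 Conclusion

On data with $d$ hidden states, $\widetilde\Theta(d\log N/\varepsilon^2)$ observations are necessary and sufficient in the worst case to forecast within $\varepsilon$ of the best DSSM at a prescribed time. No mixing, stationarity, stability or correct specification is required.

The result is statistical. The strategy comes from a minimax argument, and we give no efficient implementation. The guarantee is in expectation, and its logarithmic factors are not optimized. It gives nothing for a hidden state that never recurs, such as a deterministic linear trend.

## A Proofs

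Lemmas 1–3 concern a finite probability space with an increasing sequence of $\sigma$-fields $\mathscr A_t$. For a random variable $G$, call a random vector $\xi$ *$G$-adapted* if each $\xi_t$ is $\mathscr A_t\vee\sigma(G)$-measurable. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\rm col}$ for the largest Euclidean norm of a column.

We use two known inequalities for random $n\times n$ matrices.

*Matrix Hoeffding inequality* [Tropp, 2012, Theorem 1.3, applied to Hermitian dilations and integrated]. If $W_1,\dots,W_k$ are independent and $\|W_j\|\le1$, then

$$\mathbb E\Big\|\frac1k\sum_j(W_j-\mathbb EW_j)\Big\|\le C\sqrt{\lambda/k}.\tag{6}$$

*Noncommutative Stein inequality* [Pisier and Xu, 1997; the constant is due to Randrianantoanina, 2002; see Junge and Xu, 2005, Theorems 3 and 6]. For arbitrary random matrices $W_t$, with $\overline W_t=\mathbb E[W_t\mid\mathscr A_t]$, and for $2\le p<\infty$,

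$$\Big(\mathbb E\operatorname{tr}\Big[\big(\textstyle\sum_t\overline W_t^{\top}\overline W_t\big)^{p/2}\Big]\Big)^{1/p}\le Cp\,\Big(\mathbb E\operatorname{tr}\Big[\big(\textstyle\sum_tW_t^{\top}W_t\big)^{p/2}\Big]\Big)^{1/p}.\tag{7}$$

**Lemma 1.** *Let $M$ be a random $n\times n$ matrix with rows $M_t$, and let $\overline M$ have rows $\mathbb E[M_t\mid\mathscr A_t]$. If $\|M\|\le\rho$ always, then $\mathbb E\|\overline M\|^2\le C\lambda^2\rho^2$. The same statement holds for $\|\cdot\|_{\rm col}$.*

*Proof.* Use (7) with $p=2\lambda$, so that $n^{1/p}=\sqrt e$. For the operator norm, let $W_t$ have first row $M_t$ and all other rows zero, so that $\sum_tW_t^\top W_t=M^\top M$. For the column norm, take $W_t=\operatorname{diag}(M_t)$. Then $\sum_tW_t^\top W_t$ is diagonal, and its entries are the squared column norms. ∎

The next lemma is the main step. It says that a convolution chosen in hindsight can be approximated online from a short piece of advice.

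**Lemma 2.** *Let $\Delta_t\in[-1,1]^N$ be $\mathscr A_t$-measurable. Let $a,b\in[0,1]^n$ and $F\in\{1,\dots,N\}^n$ be arbitrary random vectors with $\|a\|_1\le P$ and $\|b\|_1\le Q$, where $P,Q$ are constants. Put*

$$m_t=\sum_{u+\tau=t}a_ub_\tau\Delta_t(F_\tau).$$

*For every integer $k\ge1$ there are a random variable $G$ with at most $(nN+1)^{2k}$ values and a $G$-adapted $\widehat m$ such that*

$$\mathbb E\|m-\widehat m\|^2\le C\lambda^3PQ(P+Q)/k.$$

*Proof.* We may assume $P,Q>0$. Define matrices $W^{\tau,e}(t,u)=\mathbf 1\{t-u=\tau\}\Delta_t(e)$, each of operator norm at most 1. Then $m=Ma$, where

$$M=\sum_\tau b_\tau W^{\tau,F_\tau},\qquad\|M\|_{\rm col}^2\le\|b\|^2\le Q.$$

*Sampling lags.* Fix an outcome. Draw $k$ matrices independently, taking $W^{\tau,F_\tau}$ with probability $b_\tau/Q$ and zero with the remaining probability. Let $\widetilde M$ be $Q$ times their average. By (6), some draw satisfies

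$$\|M-\widetilde M\|\le CQ\sqrt{\lambda/k}.$$

Choose such a draw for each outcome. Let $G_1$ list its $k$ pairs $(\tau,F_\tau)$, with a blank for each zero matrix. Row $t$ of $\widetilde M$ is measurable with respect to $\mathscr A'_t=\mathscr A_t\vee\sigma(G_1)$.

*Conditioning rows.* Let $\overline M$ have rows $\mathbb E[M_t\mid\mathscr A'_t]$. Then $\overline M-\widetilde M$ has rows $\mathbb E[M_t-\widetilde M_t\mid\mathscr A'_t]$. Apply Lemma 1 with the filtration $\mathscr A'_t$, to $M-\widetilde M$ in operator norm and to $M$ in column norm. With the triangle inequality, this gives

$$\mathbb E\|M-\overline M\|^2\le C\lambda^3Q^2/k,\qquad\mathbb E\|\overline M\|_{\rm col}^2\le C\lambda^2Q.\tag{8}$$

*Sampling columns.* Fix an outcome again. Draw $k$ vectors independently, taking column $u$ of $\overline M$ with probability $a_u/P$ and zero otherwise. Let $\widehat m$ be $P$ times their average. Its mean is $\overline Ma$, so by the variance formula some draw satisfies

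$$\|\overline Ma-\widehat m\|^2\le P^2\|\overline M\|_{\rm col}^2/k.$$

Let $G_2$ list the indices in such a draw, and put $G=(G_1,G_2)$. Then $\widehat m$ is $G$-adapted. Since $\|a\|^2\le P$,

$$\|m-\widehat m\|^2\le2P\|M-\overline M\|^2+2P^2\|\overline M\|_{\rm col}^2/k.$$

Now take expectations and use (8). ∎

**Lemma 3.** *Let each $\epsilon_t$ be a uniform sign, independent of $\mathscr A_t$ and $\mathscr A_{t+1}$-measurable. If $G$ takes at most $K$ values and $\xi$ is $G$-adapted, then*

$$\mathbb E\langle\epsilon,\xi\rangle\le\sqrt{2\log K\cdot\mathbb E\|\xi\|^2}.$$

*Proof.* Put $\beta_t=\mathbb E[\epsilon_t\mid\mathscr A_t,G]$. By Pinsker's inequality,

$$\tfrac12\mathbb E\beta_t^2\le I(\epsilon_t;G\mid\mathscr A_t)\le\operatorname{Ent}(G\mid\mathscr A_t)-\operatorname{Ent}(G\mid\mathscr A_{t+1}),$$

where $I$ is mutual information and $\operatorname{Ent}$ is Shannon entropy. Summing gives $\mathbb E\|\beta\|^2\le2\log K$. Since $\mathbb E\langle\epsilon,\xi\rangle=\mathbb E\langle\beta,\xi\rangle$, the Cauchy–Schwarz inequality finishes the proof. ∎

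### Proof of Theorem 6

It suffices to treat losses in $\{0,1\}$. For general losses, the strategy can replace each one by an independent Bernoulli variable with the same mean, which preserves the expected regrets.

Call a choice of all the parameters in (5) a *benchmark*. Let $\theta=(N,\Gamma,R,t_0,\eta,|B|)$. It determines $v$ and $w$ and takes at most $(n+1)^6$ values.

*Step 1: duality and symmetrization.* Consider the game in which the adversary chooses a loss sequence $\ell$ and a benchmark. The payoff is the left side of (5) divided by $w\sqrt v$. The learner has finitely many deterministic strategies. By the minimax theorem and compactness of the simplex, it suffices to achieve expected payoff $C\lambda^{7/2}$ against each finitely supported distribution of the adversary.

Fix such a distribution, and let $e_t$ minimize $\mathbb E[\ell_t(e)\mid\ell_0,\dots,\ell_{t-1}]$. Given the adversary's choice, draw vectors $\ell'_t$ independently, with $\ell'_t$ following the conditional law of $\ell_t$ given $\ell_0,\dots,\ell_{t-1}$. Draw uniform signs $\epsilon_t$ independently of everything else, and put

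$$\Delta_t(e)=\frac{\epsilon_t}2\Big[\big(\ell_t(e_t)-\ell_t(e)\big)-\big(\ell'_t(e_t)-\ell'_t(e)\big)\Big]\in[-1,1].$$

Let $\mathscr A_t$ be generated by $(\ell_s,\ell'_s,\epsilon_s)_{s<t}$ and $\Delta_t$, and let $\mathscr A_n$ be the full $\sigma$-field. Given $(\ell_s,\ell'_s,\epsilon_s)_{s<t}$, the vectors $\ell_t,\ell'_t$ are i.i.d., so the vector in square brackets has a symmetric law. Hence $\epsilon_t$ is independent of $\mathscr A_t$.

By the choice of $e_t$, each $\ell'_t(e_t)-\ell'_t(e)$ has nonpositive mean given the adversary's choice. The weights in (5) are nonnegative. The expected payoff is therefore at most

$$2\,\mathbb E\frac{\langle\epsilon,\psi\rangle}{w\sqrt v},\qquad\text{where}\quad\psi_t=\mathbf 1\{t<t_0\}\,\phi_\eta(c_t)\frac{m_t}R,\quad m_t=\sum_{\substack{u\in A,\ \tau\in B\\u+\tau=t}}\Delta_t(F_\tau).$$

Since $|m_t|\le R$ and $\phi_\eta(c_t)\le c_t$, we have $\|\psi\|^2\le\Gamma\le w^2$.

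*Step 2: approximation.* Condition on a value of $\theta$ and fix $k\ge1$. Lemma 2 with $a=\mathbf 1_A$ and $b=\mathbf 1_B$ gives $\widehat m$ with

$$\frac{\eta^2}{R^2}\,\mathbb E\big[\|m-\widehat m\|^2\mid\theta\big]\le\frac{C\lambda^3}k\Big(\eta^2|B|+\frac{\eta^2|B|^2}R\Big)\le\frac{C\lambda^3w^2}k.$$

Next apply Lemma 2 to each convolution in (4), with the trivial filtration, one expert, and $\Delta_t\equiv1$. Each term $2^{-j}a^j*b^j$ is approximated with mean squared error at most $C\lambda^3\Gamma/k$ by a function of its advice variable alone. Summing the $J+1$ terms and reversing time gives $\widehat c$ with

$$\mathbb E\big[\|c-\widehat c\|^2\mid\theta\big]\le C\lambda^5\Gamma/k.$$

Let $G$ collect all these advice variables. It takes at most $e^{Ckv}$ values. Put $\widehat\psi_t=\mathbf 1\{t<t_0\}\phi_\eta(\widehat c_t)\widehat m_t/R$. The function $\phi_\eta$ is 1-Lipschitz with values in $[0,\eta]$, so

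$$|\psi_t-\widehat\psi_t|\le|c_t-\widehat c_t|+\frac\eta R|m_t-\widehat m_t|.$$

Thus $\widehat\psi$ is $(\theta,G)$-adapted and

$$\mathbb E\big[\|\psi-\widehat\psi\|^2\mid\theta\big]\le C\lambda^5w^2/k.\tag{9}$$

*Step 3: chaining.* Put $\xi=\psi/(w\sqrt v)$. For $0\le j\le J$, define $\xi^j$ and $G^j$ as follows.

- Where $v\le2^j$, use Step 2 with $k=\lfloor2^j/v\rfloor$. Set $\xi^j=\widehat\psi/(w\sqrt v)$ and $G^j=(\theta,G)$.
- Where $v>2^j$, set $\xi^j=0$ and let $G^j$ be a blank.

The first case requires $\lambda^2\le2^j$, so $G^j$ takes at most $e^{C2^j}$ values. The vector $\xi^j$ is $G^j$-adapted, and $\xi^0=0$ because $v>1$. By (9) in the first case and $\|\xi\|^2\le1/v$ in the second,

$$\mathbb E\|\xi-\xi^j\|^2\le C\lambda^52^{-j}.$$

Lemma 3, applied with $(G^j,G^{j-1})$, gives $\mathbb E\langle\epsilon,\xi^j-\xi^{j-1}\rangle\le C\lambda^{5/2}$. Also $\mathbb E\langle\epsilon,\xi-\xi^J\rangle\le\sqrt n\,\mathbb E\|\xi-\xi^J\|\le C\lambda^{5/2}$. Summing gives $\mathbb E\langle\epsilon,\xi\rangle\le C\lambda^{7/2}$. ∎

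### Proof of Theorem 1

The bound is trivial for $N>2^n$. Otherwise we round $N$ up to a power of two, repeating experts if the list is finite.

Let $\mathbb P_i$ be the law of the process indexed from time 0 and started at $H_0=i$. Define

$$V_t(i)=\inf_{f,s}\mathbb E_iL_{f,s}(\mathbf Z_0^t),\qquad c^i_t=\mathbb P(H_{n-t}=i),\qquad\gamma_i=\sum_{t<n}c^i_t=n\pi_i.$$

By (1) and the Markov property at time $n-t$, we have $\mathcal L^*(\mathcal F)\ge\sum_ic^i_tV_t(i)$ for every $t<n$. The risk of the forecaster is $\frac1n\sum_t\sum_ic^i_t\,\mathbb E_i\ell_t(e_t)$. Since $\frac1n\sum_i\sqrt{\gamma_i}=\sqrt{d_T/n}$, it suffices to show for each $i$ that

$$D_i:=\sum_{t<n}c^i_t\big(\mathbb E_i\ell_t(e_t)-V_t(i)-\alpha\big)\le C\lambda^{13/2}\sqrt{\gamma_i\log N}.\tag{10}$$

If $\gamma_i\le1$, then $D_i\le\gamma_i\le\sqrt{\gamma_i}$. So fix $i$ with $\gamma_i>1$, put $\Gamma=\lceil\gamma_i\rceil\le2\gamma_i$, and write $c=c^i$ and $V_t=V_t(i)$.

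Under $\mathbb P_i$, let $u_1=0,u_2,\dots$ be the successive visits to $i$, with $u_j=\infty$ if there is no $j$th visit. Let $\nu(t)$ count the visits in $[0,t]$. Let $p_l=\mathbb P_i(u_2=l)$ and $p(z)=\sum_{l\ge1}p_lz^l$.

*Step 1: the weights belong to $\mathcal C_\Gamma$.* For the original process, let $q(z)$ be the generating function of the first $u\ge0$ with $H_{u+1}=i$. By the renewal equation, $c_{n-1-u}$ is the coefficient of $z^u$ in $q/(1-p)$. With $U_R=1+p+\dots+p^{R-1}$, we have

$$\frac{U_R}{R(1-p)}-\frac{U_{2R}}{2R(1-p)}=\frac{U_R^2}{2R}.$$

Sum this over $R=1,2,4,\dots,2^{J-1}$. Since $p(0)=0$ and $2^J\ge n$, we have $1/(1-p)\equiv U_{2^J}$ modulo $z^n$. Hence

$$\frac q{1-p}\equiv\sum_{j<J}2^{-j}\big(\tfrac12qU_{2^j}\big)U_{2^j}+2^{-J}(qU_{2^J})U_{2^J}\pmod{z^n}.$$

The coefficient of $z^u$ in $U_R$ is the $\mathbb P_i$-probability that $u$ is one of the first $R$ visits. These coefficients lie in $[0,1]$ and sum to at most $R$. The coefficients of $qU_R$ have the same meaning for time $u+1$ of the original process, so those with $u<n$ lie in $[0,1]$ and sum to at most $\min(R,\Gamma)$. This proves (4).

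*Step 2: restarting at a random past visit does not increase the risk.* Fix $\delta>0$. For each $\tau<n$, choose $(f^\tau,s^\tau)$ attaining $V_\tau$ to within $\delta$. Fix $t<n$, and on $\{u_j\le t\}$ put

$$\Lambda_j=L_{f^{t-u_j},\,s^{t-u_j}}(\mathbf Z_{u_j}^t),\qquad\overline\Lambda_j=\frac{\Lambda_1+\dots+\Lambda_j}j.$$

Condition on $(\mathbf H_0^u,\mathbf Z_0^{u-1})$, on the event $\{u_j=u\}$ with $u\le t$. The conditional mean of $\Lambda_j$ is at most $V_{t-u}+\delta$. For $j'<j$, equation (1) writes $\Lambda_{j'}$ as $L_{f,s}(\mathbf Z_u^t)$ with $(f,s)$ fixed by the conditioning. Its conditional mean is therefore at least $V_{t-u}$. The running-mean identity

$$\overline\Lambda_{\nu(t)}=\Lambda_1+\sum_{j=2}^n\mathbf 1\{u_j\le t\}\frac{\Lambda_j-\overline\Lambda_{j-1}}j,$$

familiar from reservoir sampling, now gives $\mathbb E_i\overline\Lambda_{\nu(t)}\le V_t+n\delta$.

Let $F_\tau\le N$ be the first expert satisfying (2) for $(f^\tau,s^\tau,\tau)$ on the realized word $\mathbf Z_0^T$. Then $\ell_t(F_{t-u_j})\le\Lambda_j+\alpha$, and so

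$$D_i\le n^2\delta+\mathbb E_i\sum_{t<n}\frac{c_t}{\nu(t)}\sum_{j\le\nu(t)}r_t(F_{t-u_j}).\tag{11}$$

*Step 3: decomposition into benchmarks.* Put $\omega_R=1/(R+1)$ for $R<n$ and $\omega_n=1$. Then $\sum_R\omega_R\le1+\lambda$, and

$$\frac1{\nu(t)}=\sum_{R=1}^n\frac{\omega_R}R\mathbf 1\{\nu(t)\le R\},\qquad c_t=\min(c_t,2^{-J})+\sum_\eta\phi_\eta(c_t),$$

where $\eta$ ranges over $2^{-1},\dots,2^{-J}$. The terms $\min(c_t,2^{-J})$ contribute at most 1 to (11).

Let $t_R=\min(u_{R+1},n)$, so that for $t<n$ we have $\nu(t)\le R$ exactly when $t<t_R$. Define

$$A_R=\{u_j:j\le R,\ u_j<n\},$$

$$B_{R,\eta}=\{\tau\ge0:\ u+\tau<t_R\text{ and }c_{u+\tau}>\eta\text{ for some }u\in A_R\}.$$

If $t<t_R$ and $\phi_\eta(c_t)>0$, then every lag $t-u_j$ with $j\le\nu(t)$ lies in $B_{R,\eta}$. The $(R,\eta)$ term of the sum in (11) is thus $\omega_R$ times the left side of (5), with $A=A_R$, $B=B_{R,\eta}$ and $t_0=t_R$.

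Theorem 6 holds for all benchmarks simultaneously, so it applies to each realization of the data and hidden states. Therefore

$$D_i\le n^2\delta+1+C\lambda^{7/2}\sqrt v\sum_{R,\eta}\omega_R\,\mathbb E_i\Big[\sqrt\Gamma+\eta\sqrt{|B_{R,\eta}|}+\frac{\eta|B_{R,\eta}|}{\sqrt R}\Big].\tag{12}$$

*Step 4: few lags are used.* We claim that

$$\mathbb E_i|B_{R,\eta}|\le\min(R,\Gamma)/\eta.\tag{13}$$

Set $c_t=0$ for $n\le t\le\infty$. Splitting the event $\{H_{n-t}=i\}$ according to the previous visit to $i$ gives $c_t\ge\sum_lp_lc_{t+l}$. Hence, for fixed $\tau$, the sequence $(c_{\tau+u_j})_{j\ge1}$ is a nonnegative supermartingale under $\mathbb P_i$, started at $c_\tau$.

Let $j^*$ be the first index at which it exceeds $\eta$. The maximal inequality gives $\mathbb P_i(j^*<\infty)\le c_\tau/\eta$. If $\tau\in B_{R,\eta}$, then $j^*<\infty$ and $u_{j^*}+\tau<u_{R+1}$. In particular, $[u_{j^*},u_{j^*}+\tau]$ contains at most $R$ visits. The strong Markov property at $u_{j^*}$ yields

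$$\mathbb P_i(\tau\in B_{R,\eta})\le\frac{c_\tau}\eta\,\mathbb P_i(\nu(\tau)\le R).$$

Now $\sum_{\tau<n}c_\tau\mathbb P_i(\nu(\tau)\le R)$ is the expected number of times $u\in[1,n]$ at which the original chain is at $i$ and makes at most $R$ visits to $i$ in $[u,n]$. Only its last $R$ visits qualify, so the sum is at most $\min(R,\gamma_i)$. This proves (13).

By (13) and Jensen's inequality, each expectation in (12) is at most $3\sqrt\Gamma$. Also $\sum_{R,\eta}\omega_R\le C\lambda^2$ and $v\le C\lambda^2\log N$. Letting $\delta\to0$ gives (10). ∎

### Proof of Theorem 2

Put $m=\lfloor\log_2N\rfloor$ and $\beta=\frac18\min\{1,\sqrt{dm/T}\}$. Let $\mathcal F$ consist of the $2^m$ stateless maps $\{1,\dots,m\}\to\{0,1\}$, which serve as their own experts.

For $\sigma\in\{\pm1\}^m$, draw independent observations with $X_t$ uniform. If $t\equiv T+1\pmod d$, let $Y_t$ be Bernoulli with mean $\frac12+\beta\sigma_{X_t}$. Otherwise let $Y_t=0$. The phase $t\bmod d$ is a hidden state.

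Flipping one coordinate of $\sigma$ changes the law of the sample by Kullback–Leibler divergence at most $16\beta^2T/(dm)\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, the forecast therefore differs from the more likely label with probability at least $1/4$. Each such error adds $2\beta$ to the risk, so the average excess risk is at least $\beta/2$. ∎

### Proof of Proposition 3

(a) Let the $X_t$ be i.i.d. uniform on $\{1,\dots,2T\}$. For a binary function $\chi$, put $H_1=0$, $H_{t+1}=\chi(X_t)$ and $Y_t=H_t$. For each $\chi$, the label $Y_{T+1}$ is determined by $\mathbf Z_1^T$, so one constant predictor has zero conditional risk.

Now draw $\chi$ uniformly. With probability at least $1/2$, the value $X_T$ has not occurred earlier. In that case $Y_{T+1}$ is a fair bit given everything the forecaster sees. The average risk is at least $1/4$.

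(b) Let $X_t=(X_t^1,X_t^2)$ consist of independent uniform vectors in $\mathbb F_{17}^T$. Let $Y_t=\langle w,X_t^\iota\rangle$, where $\iota\in\{1,2\}$ and $w\in\mathbb F_{17}^T$. Model $j$ stores the sample in its state, solves $\langle w^j,X_t^j\rangle=Y_t$ for $t\le T$, and predicts $\langle w^j,X_{T+1}^j\rangle$. It predicts 0 if the system is singular. This happens with probability at most $\sum_{l\ge1}17^{-l}=1/16$, so model $\iota$ has risk at most $1/16$.

Now draw $(\iota,w)$ uniformly. Both systems are nonsingular with probability at least $7/8$. Given such inputs, the label vector is uniform and independent of $\iota$. It is nonzero with probability at least $16/17$, and the two predictions then differ with probability $16/17$. When they differ, each is correct with conditional probability $1/2$. The average risk of any forecaster is therefore at least

$$\tfrac12\cdot\tfrac78\cdot\big(\tfrac{16}{17}\big)^2>\tfrac14+\tfrac1{16}.\qquad∎$$

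## B Complexities of Models and Processes

**Non-expansive models.** Suppose parameters and states lie in Euclidean unit balls of total dimension $p$. Let $g$ be 1-Lipschitz in the state and $K$-Lipschitz in the parameters, with $K\ge1$. Let $L(h(x,s),y)$ be $K$-Lipschitz in each. Moving the parameters and the initial state by $\delta$ changes $L_{f,s}$ by at most $K(2+Kn)\delta$ on words of length at most $n$. A net, with one expert for each point and lag, gives $\alpha=1/n$ and $\log N=O(p\log(Kn))$.

**Online-learnable families.** Suppose predictions are binary. Consider the maps from histories of length at most $n$ to predictions, indexed by $(f,s)$, and suppose this class has Littlestone dimension $D$. Ben-David, Pál and Shalev-Shwartz [2009] construct at most $\sum_{j\le D}\binom nj$ experts such that, on every sequence of $n$ inputs, each function in the class agrees with some expert throughout. Applying this to the sliding windows of each lag gives $\alpha=0$ and $\log N\le(D+1)\log(n+1)$. Theorem 1 then gives excess risk $\widetilde O(\sqrt{d_T(D+1)/T})$.

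### Proof of Corollary 5

Rescale so that $\sigma=1$. Let $\varphi_v$ be the density of $\mathcal N(0,vI_k)$, and put $\delta=(\log(kn))^{-1/2}$. Poisson summation gives, uniformly in $x$ and $v\ge1/4$,

$$\Theta_v(x):=\sum_{y\in\delta\mathbb Z^k}\delta^k\varphi_v(y-x)=\prod_{l=1}^k\Big(1+2\sum_{j\ge1}e^{-2\pi^2vj^2/\delta^2}\cos\frac{2\pi jx_l}\delta\Big)\in[1-4n^{-4},\,1+4n^{-4}].$$

Define a second process as follows. Given $S_{t-1}$, put $x=\mu(S_{t-1})$ and draw $H_t=y\in\delta\mathbb Z^k$ with probability

$$w_x(y)=\delta^k\varphi_{1/2}(y-x)/\Theta_{1/2}(x).$$

Then draw $S_t\sim\mathcal N(H_t,I_k/2)$, and emit $Z_t$ as before. This process is hidden Markov with state $H_t$. Its transition density for $S_t$ is

$$\sum_yw_x(y)\varphi_{1/2}(s-y)=\varphi_1(s-x)\,\frac{\Theta_{1/4}((s+x)/2)}{\Theta_{1/2}(x)}.$$

The two laws of $\mathbf Z_1^n$ are therefore within $Cn^{-3}$ in total variation, and all risks differ by at most that amount.

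Apply (3) to the second process with $\chi(y)=\exp\sum_l(|y_l|-\rho)_+$. For $x\in[-\rho,\rho]^k$ we have $\chi(y)\le e^{\|y-x\|_1}$. Since $\delta\le1$, it follows that $\sum_yw_x(y)\chi(y)\le C^k$, and hence $\sum_y\pi_y\chi(y)\le C^k$. Also $\sum_y1/\chi(y)\le(C(1+\rho)/\delta)^k$. Thus $d_T\le(C(1+\rho)/\delta)^k$. Applying Theorem 1 to the second process and absorbing the $Cn^{-3}$ error proves the corollary. ∎
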